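# A sharp limit on iterating principled sure independence screening for Cox models

Claude

*Autonomous unpublished manuscript*

## Abstract

The principled sure independence screening procedure of Zhao and Li sets its cutoff so that about $f$ of $p$ covariates are retained by mistake. In practice screening is often repeated, with the discarded covariates tested again after adjustment for the retained ones. We determine when the cutoff keeps its meaning in such a second pass. We consider a fixed Cox model whose active covariates are marginally detectable, together with independent, identically distributed, bounded and symmetric inactive covariates. For sample size $n$ we assume $f\to\infty$, $\log n\ll\log p\ll n^{1/2}$ and $f(\log p)^{3/2}\log n\ll n$. The first pass then yields about $f$ false positives. Given the first pass, the expected number added by the second is $f\exp\{\Gamma x_n+o_P(1+x_n)\}$, where $x_n=f(\log p)^2/n$ and $\Gamma$ is an explicit constant. When censoring is independent of the covariates, $\Gamma$ is positive for all sufficiently small nonzero effects. For these models the second pass is calibrated if and only if $x_n\to0$, and it can retain more false positives than any power of $n$. A simple rescaling restores calibration under the same assumptions.

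KEYWORDS: Cox model; false positive control; iterative screening; martingale residuals; moderate deviations; ultra-high-dimensional covariates.

RUNNING TITLE: A limit on iterated principled screening

## 1 Introduction

Genomic studies of survival commonly record far more covariates than patients, and most analyses begin by discarding nearly all of them. Sure independence screening (Fan and Lv, 2008) does this by examining one covariate at a time. For the Cox model, Zhao and Li (2012) gave the screening threshold a direct interpretation: the analyst names a tolerable number $f$ of false positives and retains the covariates significant at level $f/p$. They called this principled sure independence screening (PSIS).

A marginal analysis can overlook covariates that matter only jointly, so screening is often iterated (Fan and Lv, 2008; Fan et al., 2010). Zhao and Li analyzed a single pass. They suggested that their cutoff could be carried over to other screening methods, and singled out iteration as a direction lacking theory.

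Several parts of that theory have since been supplied. Barut et al. (2016) adapted the cutoff to generalized linear models with a conditioning set given in advance, and noted that in the absence of prior knowledge one may condition on covariates surviving an earlier screen. Hong et al. (2018) developed conditional screening for the Cox model. Zhang et al. (2018) proved sure screening for iterative procedures in linear models, and Hong et al. (2019) did so for forward Cox regression. Kozbur (2020) bounded the size of linear models built by forward testing, using thresholds inflated by a constant factor. To our knowledge, none of this work determines the number of false positives produced by the nominal cutoff when the conditioning set was screened from the same data.

That screened noise distorts a subsequent fit has been known since Freedman (1983). The closest result to ours is that of Fan et al. (2012), who showed that in linear regression spurious covariates deflate the residual variance, each by a relative amount of order $(\log p)/n$. The usual Cox statistics contain no estimate of residual variance. They rely on the information identity, by which the sum of squared martingale residuals is close to the number of failures. We show that the false positives of a marginal screen disturb this identity, and that they can *increase* the residual sum of squares. The relative error tends to zero, but at significance level $f/p$ its effect is exponentiated.

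Our results concern a fixed Cox model with marginally detectable active covariates and independent, bounded, symmetric inactive ones, in the growth range (2) below. There we find the exponential rate at which a second pass departs from its nominal budget. When censoring is independent of the covariates and the effects are small but nonzero, the departure is upward, and $f(\log p)^2=o(n)$ is necessary and sufficient for calibration. The failure occurs although the first pass is calibrated and the second-pass working model is correctly specified. It affects the Wald, score and likelihood ratio statistics alike.

Section 2 reviews PSIS. Section 3 describes the two-pass procedure and states our results, and Section 4 gives examples. Section 5 discusses their scope. Formal conditions and proofs are in the Appendix.

## 2 Principled sure independence screening

Each of $n$ independent subjects has $p$ covariates. Those indexed by $\mathcal M$ are active and form a vector $V$ of length $s$. The survival time $T$ has hazard
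$$\lambda_0(t)\exp(\alpha^TV).$$
With censoring time $\tilde C$ and study duration $\tau$, we observe $X=\min(T,\tilde C,\tau)$ and the failure indicator $\delta$. Let $d$ be the number of observed failures.

For a set $\mathcal C$ of covariates and $j\notin\mathcal C$, let $W_j(\mathcal C)$ be the Wald statistic for covariate $j$ in the Cox regression on $\mathcal C\cup\{j\}$, using the observed information. Everything below also holds for the standardized score statistic and for the signed root of the partial likelihood ratio statistic. A statistic that is undefined is set to zero. PSIS retains
$$\hat{\mathcal M}=\{j:|W_j(\emptyset)|\ge\gamma\},\qquad \gamma=\Phi^{-1}(1-q/2),\quad q=f/p .$$

Theorem 5 of Zhao and Li (2012) bounds the expected false positive rate by $q+O(n^{-1/2})$. When $p$ is ultra-high the remainder dwarfs $q$. We therefore work with the number of false positives itself, and call a pass *calibrated* if this number divided by $f$ tends to 1 in probability.

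## 3 Two-pass principled screening

### 3.1 Method

We study the shortest iteration of PSIS.

1. Compute $\hat{\mathcal M}$, and let $N_1$ be the number of inactive covariates in it.
2. Add every $j\notin\hat{\mathcal M}$ with $|W_j(\hat{\mathcal M})|\ge\gamma$, and let $N_2$ be the number of inactive covariates added.

Let $\hat r_1,\dots,\hat r_n$ be the martingale residuals (Therneau et al., 1990) of the Cox regression on $\hat{\mathcal M}$, and put
$$\hat\sigma^2=d^{-1}\sum_{i=1}^n\hat r_i^2 .$$

The second pass is governed by one population constant. Measuring time by the cumulative baseline hazard leaves all partial likelihoods unchanged almost surely, so from now on we take $\lambda_0\equiv1$. Write $w=\exp(\alpha^TV)$, $Y(t)=I(X\ge t)$ and $\pi=E\delta$. The hazard seen when covariates are ignored is $\lambda^\circ(t)=E\{Y(t)w\}/E\{Y(t)\}$, with integral $\Lambda^\circ$. The martingale residuals with and without covariates, and their correlation, are
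$$M=\delta-wX,\qquad M^\circ=\delta-\Lambda^\circ(X),\qquad \rho=E(MM^\circ)/\pi .$$
For bounded functions $a,b$ of $(X,\delta,V)$, define the information form
$$\mathcal H(a,b)=\int_0^\tau\left[E\{Y(t)wab\}-\frac{E\{Y(t)wa\}E\{Y(t)wb\}}{E\{Y(t)w\}}\right]dt ,$$
applied entrywise to vectors. Its version adjusted for $V$ is
$$\tilde{\mathcal H}(a,b)=\mathcal H(a,b)-\mathcal H(a,V)\mathcal H(V,V)^{-1}\mathcal H(V,b).$$
The constant is
$$\Gamma=\frac{2\rho}{\pi^2}\left\{\rho E(w^2X^2)-2\tilde{\mathcal H}(M,M^\circ)\right\}.\tag{1}$$

### 3.2 Theoretical properties

Conditions 1 and 2 in the Appendix say that the model for the active covariates is fixed and regular, and that each has a nonzero marginal coefficient. Censoring may depend on them. Assumption 1 says that the inactive covariates are independent of everything else and share a bounded symmetric law. Assumption 2 is
$$f\to\infty,\qquad \log n=o(\log p),\qquad \log p=o(n^{1/2}),\qquad f(\log p)^{3/2}\log n=o(n).\tag{2}$$

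In this setting the first pass does what it is meant to do, but it leaves a trace in the residuals.

**Theorem 1** *Under Conditions 1–2 and Assumptions 1–2, $P(\mathcal M\subseteq\hat{\mathcal M})\to1$ and $N_1/f\to1$ in probability. The Cox regression on $\hat{\mathcal M}$ has a unique maximizer with probability tending to 1, and*
$$\hat\sigma^2=1+\{\Gamma+o_P(1)\}\frac{f\log p}{n}+O_P(n^{-1/2}).$$

The two terms in (1) pull in opposite directions. False positives add noise to the fitted hazards, which spreads the residuals. They were also selected for their alignment with $M^\circ$, which lets them absorb part of the residuals. The balance determines the error of the second pass.

**Theorem 2 (False positives of the second pass)** *Suppose Conditions 1–2 and Assumptions 1–2 hold, and let $x_n=f(\log p)^2/n$. Given the outcomes, the active covariates and the covariates retained in the first pass, $N_2$ is binomial with a mean $\mu_n$ satisfying*
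$$\log(\mu_n/f)=\Gamma x_n+o_P(1+x_n).$$
*The second pass is calibrated if $x_n\to0$. When $\Gamma\neq0$, it is calibrated only if $x_n\to0$. When $\Gamma>0$,*
$$N_2=f\exp\{\Gamma x_n+o_P(1+x_n)\}.$$

To use this as a lower bound we need the sign of $\Gamma$. For small effects it is decided by the Cauchy–Schwarz inequality, whatever the covariate and censoring distributions, provided they are independent.

**Theorem 3 (Sign of the constant)** *Suppose Condition 1 holds and $\tilde C$ is independent of $V$. Regard $\Gamma$ as a function of $\alpha$, with $\tau$ and the laws of $V$ and $\tilde C$ fixed. Let $m_k=E(X^k)$ at $\alpha=0$. As $\alpha\to0$,*
$$\Gamma=\frac{2(m_1m_3-m_2^2)}{m_1^3}\,\mathrm{var}(\alpha^TV)+O(|\alpha|^3),\qquad m_1m_3>m_2^2 .$$
*Hence $\Gamma>0$ for all sufficiently small $\alpha\ne0$. Moreover, $\Gamma\ne0$ for Lebesgue-almost every $\alpha$.*

Our last result gives a repair. It also shows that the failure is caused by selection, which distinguishes it from the effects of dimension alone on Cox regression studied by Ye et al. (2022).

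**Theorem 4 (Restoring calibration)** *Under Conditions 1–2 and Assumptions 1–2, the second pass is calibrated after either of the following changes.*

*(a) $W_j(\hat{\mathcal M})$ is replaced by $W_j(\hat{\mathcal M})/\hat\sigma$.*

*(b) $\hat{\mathcal M}$ is replaced by the union of $\mathcal M$ and a nonrandom set of at most $2f$ inactive covariates.*

The rescaling in (a) is in the spirit of the robust variance of Lin and Wei (1989). Here it is needed even though the fitted model is correct.

## 4 Examples

Let all covariates be independent and uniform on $\{-1,1\}$. Let only the first be active, with a fixed coefficient $\alpha\neq0$, and let censoring occur only at $\tau$. Conditions 1–2 and Assumption 1 hold. So do Assumptions 1–3 of Zhao and Li (2012), with their $\kappa=0$.

First take $\alpha$ small enough that $\Gamma>0$. Let $p=\lceil\exp(n^b)\rceil$ and $f=n^a$, where $0<b<1/2$ and $0<a<1-3b/2$. The first pass finds the active covariate and about $n^a$ false positives. Theorem 2 gives the following counts for the second.

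| Budget | False positives added |
|---|---|
| $a<1-2b$ | $\{1+o_P(1)\}\,n^a$ |
| $a=1-2b$ | $\{e^{\Gamma}+o_P(1)\}\,n^a$ |
| $1-2b<a<1-3b/2$ | $\exp[\{\Gamma+o_P(1)\}\,n^{a+2b-1}]$ |

For instance, with $b=0.4$ and $a=0.3$, the first pass reduces the data to about $n^{0.3}$ covariates. The second returns $\exp[\{\Gamma+o_P(1)\}n^{0.1}]$ of them, so the screened model is again ultra-high-dimensional.

Next take $\alpha=\log2$. We show at the end of Section A.5 that $\Gamma<0$ when $\tau$ is small. The second pass then uses a vanishing fraction of its budget when (2) holds and $x_n\to\infty$. Thus the positivity in Theorem 3 does not extend to every effect size.

## 5 Discussion

For the models covered by Theorems 2 and 3, the interpretation of the PSIS cutoff survives one iteration exactly when $f=o\{n/(\log p)^2\}$. Any extension of the principle that allows these models must therefore restrict the budget or change the test. Dividing by $\hat\sigma$ is enough in our setting, and costs one sum of squares.

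The results are asymptotic and have limits. We have not treated dependent inactive covariates, a growing active set, fixed $f$, or budgets beyond (2). The procedure of Fan et al. (2010) retains a prescribed number of covariates and inserts a penalized fit between passes, and our theorems do not cover it. It would be useful to know how much penalization is needed to remove the effect found here.

## A Appendix

We impose two conditions on the active part of the model.

**Condition 1** *The law of $(T,\tilde C,V)$ and the duration $\tau$ do not depend on $n$. The vector $V$ is bounded, $\alpha\ne0$, and $T$ and $\tilde C$ are independent given $V$. The cumulative baseline hazard at $\tau$ is positive and finite, $P(\tilde C\ge\tau)>0$, and $\mathrm{var}(V\mid\tilde C\ge\tau)$ is nonsingular.*

**Condition 2** *For each $j\in\mathcal M$, the probability limit of the marginal Cox estimator is nonzero.*

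These limits exist by Struthers and Kalbfleisch (1986). When $s=1$ the limit is $\alpha$, so Condition 2 is automatic.

### A.1 Assumptions

**Assumption 1** *The inactive covariates are independent of $(T,\tilde C,V)$ and of each other. They have a common law that does not depend on $n$, is bounded and symmetric about zero, and has variance 1.*

**Assumption 2** *The sequences $p$ and $f$ satisfy (2).*

Put $\varphi=\gamma(f/n)^{1/2}$ and $\bar\Phi=1-\Phi$. Assumption 2 gives
$$\gamma^2\sim2\log p,\quad \log n=o(\gamma^2),\quad \gamma^4=o(n),\quad f\gamma^3\log n=o(n),\quad \varphi^2\log n\to0 .\tag{3}$$

We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, and $\|\cdot\|$ for the operator norm. Powers of vectors are taken entrywise. The vector of ones is $\mathbf 1$, and $\mathbf 1_i$ is the $i$th coordinate vector. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

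Let $\mathcal D=(X_i,\delta_i,V_i)_{i\le n}$, and let $\mathbf V$ be the $n\times s$ matrix of active covariates. The inactive columns $Z_j\in\mathbb R^n$ are independent of $\mathcal D$ and have a product law $\nu$. A generic column is denoted by $z$.

### A.2 Preliminary results

We first collect properties of the partial likelihood. We then obtain tail estimates for linear statistics and transfer them to the test statistics.

**The partial likelihood.** With probability tending to 1, there are no tied failures, $d\ge cn$, and at least $cn$ subjects are at risk at $\tau$. We work on this event. For a linear predictor $\eta\in\mathbb R^n$, let
$$\ell(\eta)=\sum_{e:\delta_e=1}\Big\{\eta_e-\log\sum_{i:X_i\ge X_e}\exp(\eta_i)\Big\}.$$
Let $P_e(\eta)$ be the probability vector proportional to $I(X_i\ge X_e)\exp(\eta_i)$, and let $\Lambda(\eta)=\sum_eP_e(\eta)$. The gradient and negative Hessian of $\ell$ are
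$$r(\eta)=\delta-\Lambda(\eta),\qquad H(\eta)=\mathrm{diag}\,\Lambda(\eta)-\sum_eP_e(\eta)P_e(\eta)^T .$$
Thus $r(\eta)$ is the vector of martingale residuals, $\langle\Lambda(\eta),\mathbf 1\rangle=d$ and $H(\eta)\mathbf 1=0$.

Suppose $|\eta|_\infty\le C$. The nonzero entries of $P_e$ then lie between $c/n$ and $C/n$. Hence $r(\eta)$ and the diagonal of $H(\eta)$ are bounded, and the off-diagonal entries of $H(\eta)$ are $O(1/n)$. Also $H(\eta)\ge cH(\eta')$ for any two such predictors, because $a^TH(\eta)a$ is the sum of the variances of $a$ under the $P_e(\eta)$.

For $k=2,3,4$, the $k$th derivative of $\ell$ is minus the sum over $e$ of the joint cumulants under $P_e$. Expanding cumulants in moments and using the Cauchy–Schwarz inequality gives
$$|\ell^{(k)}(\eta)[a_1,\dots,a_k]|\le C|a_1||a_2|\prod_{l=3}^k|a_l|_\infty .\tag{4}$$

Let $\hat\eta$ be the fitted predictor of the Cox regression on $\mathbf V$ alone. The symbols $r,\Lambda,H,P_e$ without an argument refer to $\hat\eta$. Put $r^\circ=r(0)$ and $u^\circ=r^\circ/|r^\circ|$.

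Under Condition 1, the partial likelihood estimator is $n^{1/2}$-consistent, and so is the Breslow estimator uniformly on $[0,\tau]$ (Andersen and Gill, 1982). Hence $\max_i|r_i-M_i|=O_P(n^{-1/2})$, and $EM^2=E\delta$ by the martingale isometry.

Next, $r^\circ$ is the sum of the vectors $\mathbf 1_e-P_e(0)$. These are mutually orthogonal: a later one sums to zero and is supported on a set where an earlier one is constant. Their squared norms are $1-O(1/n)$. Therefore
$$|r|^2=d+O_P(n^{1/2}),\qquad |r^\circ|^2=d+O(1).\tag{5}$$

The Glivenko–Cantelli theorem, applied to the risk set averages and to the distribution of observed failure times, gives $\max_i|r^\circ_i-M_i^\circ|\to0$ and
$$\frac dn\to\pi,\qquad \frac{\langle r,r^\circ\rangle}d\to\rho,\qquad \frac{|\Lambda|^2}n\to E(w^2X^2),\qquad \frac{a^THb}{n}\to\mathcal H(a,b)\tag{6}$$
in probability. In the last limit $a,b$ range over $r,r^\circ,\mathbf V$, which are read on the right as $M,M^\circ,V$. Condition 1 makes $\mathcal H(V,V)$ nonsingular.

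By (5), $E(M^\circ)^2=\pi$, so $E(M^\circ\pm M)^2=2\pi(1\pm\rho)$. Among subjects censored at $\tau$, the sum $M^\circ+M$ is negative, and the difference $M^\circ-M=w\tau-\Lambda^\circ(\tau)$ is not constant. Hence $|\rho|<1$.

From now on we argue conditionally on $\mathcal D$, on an event of probability tending to 1 on which, in addition, $|\hat\eta|_\infty\le C$ and $\mathbf V^TH\mathbf V\ge cnI$.

**Linear statistics.** By symmetry and (3), if $|a|_\infty\le Cn^{-1/2}$ and $|t|\le C\gamma$, then
$$\log E\exp(t\langle a,z\rangle)=t^2|a|^2/2+O(\gamma^4/n)=t^2|a|^2/2+o(1).\tag{7}$$
The next lemma uses Cramér's change of measure and the Berry–Esseen theorem. The latter says that a sum of independent variables bounded by $b$, with total variance $\sigma^2$, is within Kolmogorov distance $Cb/\sigma$ of the normal law with the same mean and variance.

**Lemma 1** *Let $S=\langle u,z\rangle$ and $Q=n^{-1/2}\langle a,z^2-\mathbf 1\rangle$, where $|u|=1$, $|u|_\infty\le Cn^{-1/2}$ and $|a|_\infty\le C$. Uniformly for $x\in[\gamma/2,2\gamma]$, $\zeta\in[0,1]$ and $y\ge0$:*

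*(a) $\nu(S\ge x)=\{1+o(1)\}\bar\Phi(x)$;*

*(b) $\nu(|S-x|\le\zeta/\gamma)\le C(\zeta+\gamma n^{-1/2})\bar\Phi(x)$;*

*(c) $\nu(x|S|+|Q|\ge x^2+y)\le Ce^{-y}\bar\Phi(x)$.*

*Proof.* Let $\tilde\nu$ have density proportional to $e^{xS}$ with respect to $\nu$. By (7),
$$d\nu/d\tilde\nu=\exp\{-x^2/2-x(S-x)+o(1)\}.$$
Under $\tilde\nu$ the coordinates are independent, and $S$ has mean $x+O(x^3/n)$ and variance $1+O(x^2/n)$. So $S-x$ is within Kolmogorov distance $O(n^{-1/2}+x^3/n)=o(1/x)$ of the standard normal law. Integrating the function $e^{-xt}I(t\ge0)$, which has total variation 2, proves (a). The Berry–Esseen theorem also gives $\tilde\nu(|S-x|\le\zeta/\gamma)\le C(\zeta/\gamma+n^{-1/2})$, which proves (b).

For (c), it suffices to treat $L=xS+Q$, since the other choices of sign have the same form. The summands of $L$ are centered and of size $O(xn^{-1/2})$. By symmetry their variances sum to $x^2+O(1)$, and each has third moment $O(x^2n^{-3/2})$. Thus $\log Ee^L=x^2/2+O(1)$. Under the law tilted by $e^L$, the variance of $L$ is of order $x^2$, so each unit interval has probability at most $C/x$. Summing over the unit intervals above $x^2+y$ gives the bound $Cx^{-1}e^{-x^2/2-y}$. $\square$

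**Test statistics.** Let $B$ be a fixed $n\times k$ design with $0\le k\le3f$ and $\|B\|\le Cn^{1/2}$. Suppose its fitted predictor $\eta_B$ exists, and write $r_B=r(\eta_B)$ and $\Lambda_B=\Lambda(\eta_B)$. For the empty design, $\eta_B=0$. Suppose also that
$$|\eta_B|_\infty\le C,\qquad B^TH(\eta_B)B\ge cnI,\qquad |r_B|^2\ge cn .$$
Let $W(z)$ be any of the three statistics for adding the column $z$. Put
$$W^*=\frac{d^{1/2}W}{|r_B|},\qquad S=\frac{\langle r_B,z\rangle}{|r_B|},\qquad Q=\frac{\langle\Lambda_B,z^2-\mathbf 1\rangle}{n^{1/2}},\qquad g^2=\gamma^2+k .$$

Let $G_B$ be the set of columns $z$ for which $|B^TH(\eta_B)z|\le C_0gn^{1/2}$ and each of
$$|\langle r_B,z\rangle|,\quad |\langle\Lambda_B,z^2-\mathbf 1\rangle|,\quad |\langle\Lambda_B,z^3\rangle|,\quad n\max_e|\langle P_e(\eta_B),z\rangle|$$
is at most $C_0\gamma n^{1/2}$. For large $C_0$, Hoeffding's inequality gives $\nu(G_B^c)\le e^{-3\gamma^2}$. For the first requirement we apply it on a $1/2$-net of the unit sphere in $\mathbb R^k$, of size at most $5^k$.

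**Lemma 2** *For any fixed large $C_0$, uniformly on $G_B$,*
$$W^*=S\{1+O(n^{-1/2}|Q|+g^2/n)\}.\tag{8}$$
*Uniformly for $x\in[\gamma/2,2\gamma]$ and $y\ge1$,*
$$\nu\{z\in G_B:\max(|W^*|,|S|)\ge x,\ |Q|>y\}\le Ce^{-y/2}\bar\Phi(x),\tag{9}$$
$$\nu(|W^*|\ge x)=\{2+o(1)\}\bar\Phi(x).\tag{10}$$

*Proof.* Let $h(\beta)=\max_\theta\ell(\eta_B+\beta z+B\theta)$. Write the maximizing predictor as $\eta(\beta)=\eta_B+\beta z+\omega(\beta)$, and put $H_\beta=H\{\eta(\beta)\}$. While $\eta(\beta)$ stays bounded, the implicit function theorem gives
$$\omega'=-B(B^TH_\beta B)^{-1}B^TH_\beta z,$$
$$J(\beta):=-h''(\beta)=z^TH_\beta z-z^TH_\beta B(B^TH_\beta B)^{-1}B^TH_\beta z .$$

Fix $C_1$ and let $|\beta|\le C_1\gamma n^{-1/2}$. By (4),
$$|B^TH_\beta z|\le Cn^{1/2}(g+n^{1/2}|\beta|+|\omega|).$$
So $|\omega'|\le C(g+|\omega|)$, and Gronwall's inequality gives $|\omega|\le Cg\gamma n^{-1/2}=o(1)$. The predictor therefore stays bounded on the whole interval, and the second term of $J$ is $O(g^2)$.

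For the first term, (4) gives
$$z^TH_\beta z=z^TH_0z-\beta\,\ell'''(\eta_B)[z,z,z]+O(n\beta^2+n^{1/2}|\omega|).$$
On $G_B$,
$$z^TH_0z=d+n^{1/2}Q+O(\gamma^2),\qquad \ell'''(\eta_B)[z,z,z]=-\langle\Lambda_B,z^3\rangle+O(\gamma n^{1/2})=O(\gamma n^{1/2}).$$
Hence $J(\beta)=d+n^{1/2}Q+O(g^2)=d\{1+o(1)\}$ throughout the interval.

Since $h'(0)=\langle r_B,z\rangle$, the maximizer $\hat\beta$ of the concave function $h$ lies in the interval when $C_1$ is large. The three statistics are
$$\hat\beta J(\hat\beta)^{1/2},\qquad h'(0)J(0)^{-1/2},\qquad \mathrm{sign}(\hat\beta)\,[2\{h(\hat\beta)-h(0)\}]^{1/2}.$$
Each equals $h'(0)d^{-1/2}\{1+O(\sup|J/d-1|)\}$, which proves (8).

On the set in (9), relations (8) and (3) give $x|S|\ge x^2-o(1+|Q|)$. Thus $x|S|+|Q|\ge x^2+y/2$ for large $n$, and Lemma 1(c) proves (9).

Finally, let $y\to\infty$ so slowly that $y\gamma^2n^{-1/2}\to0$. On $G_B\cap\{|Q|\le y\}$, the event $|W^*|\ge x$ lies between two events of the form $|S|\ge x\pm o(1/x)$. Lemma 1(a), inequality (9) and the bound on $\nu(G_B^c)$ give (10). $\square$

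### A.3 Proof of Theorem 1

We first describe the columns retained by mistake. We then show that they move every fitted predictor by a vanishing amount, and conclude with a second-order expansion of the residual sum of squares. Statements about random columns hold with probability tending to 1.

**Step 1: the first pass.** For an active covariate, the marginal information is of exact order $n$ on compact sets of coefficients. By Condition 2, all three statistics are then of exact order $n^{1/2}$. Since $\gamma=o(n^{1/2})$, we have $P(\mathcal M\subseteq\hat{\mathcal M})\to1$.

Let $E_1$ be the set of columns $z$ that the first pass would retain. Lemma 2 for the empty design, with (5), gives $\nu(E_1)=\{1+o(1)\}q$. Let $A$ be the set of inactive $j$ with $Z_j\in E_1$. Its size $N_1$ is conditionally binomial with mean $\{1+o(1)\}f$, so $N_1/f\to1$.

Call $z\in E_1$ *stable* if it stays in $E_1$ whenever one entry is changed to another value in the support of the covariate law. Put $\zeta=\gamma^2n^{-1/2}\log n$. We claim that
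$$\nu\{z\in E_1:z\text{ is not stable}\}\le Cq\zeta.\tag{11}$$

This is trivial when $\zeta$ exceeds a fixed positive constant, so suppose $\zeta$ is small. By (9), the part of $E_1$ outside $G_\emptyset\cap\{|Q|\le\log n\}$ has measure $O(qn^{-1/2})$. Take $z$ inside that set, and change one entry to obtain $z'$. Then $z'$ satisfies the same bounds with doubled constants, and $S(z')=S(z)+O(n^{-1/2})$. By (8) and (5), both $W(z)$ and $W(z')$ equal $S(z)+O(\zeta/\gamma)$. An unstable $z$ therefore has $\big||S|-\gamma\big|\le C\zeta/\gamma$, and Lemma 1(b) proves (11). The number $U$ of unstable columns in $A$ is thus $O_P(f\zeta)$.

**Step 2: geometry of the retained columns.** Let $\epsilon_j$ be the sign of $\langle u^\circ,Z_j\rangle$. For any $\mathcal D$-measurable $a$ with $|a|_\infty\le C$, we claim that
$$\max_{j\in A}\big|\epsilon_j\langle a,Z_j\rangle-\gamma\langle a,u^\circ\rangle\big|=o_P(\gamma n^{1/2}).\tag{12}$$

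All inactive columns lie in $G_\emptyset$, so (8) gives $|\langle u^\circ,Z_j\rangle|\ge\{1-o(1)\}\gamma$ for $j\in A$. Put $a'=a-\langle a,u^\circ\rangle u^\circ$ and fix $\lambda\in(0,1)$. The vectors $u^\circ\pm\lambda n^{-1/2}a'$ have squared norm at most $1+C\lambda^2$. By (7), Markov's inequality and a union bound,
$$|\langle u^\circ,Z_j\rangle|+\lambda n^{-1/2}|\langle a',Z_j\rangle|\le(1+C\lambda^2)\gamma$$
for all inactive $j$. Combining the two bounds and letting $\lambda\to0$ proves (12).

Let $Z_A$ be the matrix of columns in $A$. For the same vectors $a$,
$$\|Z_A^T\mathrm{diag}(a)Z_A-\langle a,\mathbf 1\rangle I\|\le Cn\varphi,\qquad \max_e|Z_A^TP_e|\le C\varphi .\tag{13}$$
In fact these hold simultaneously for all sets of at most $2f$ inactive columns. For a fixed set and a unit vector $b$, the terms of $\sum_ia_i(Z_Ab)_i^2$ are independent and uniformly subexponential. Bernstein's inequality bounds the probability of a deviation $Kn\varphi$ by $2\exp(-cK^2f\gamma^2)$. For large $K$ this absorbs a union bound over the sets and over $1/4$-nets of size at most $9^{2f}$. The second bound follows from Hoeffding's inequality, which gives $\max_{e,j}|\langle P_e,Z_j\rangle|\le C\gamma n^{-1/2}$.

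The second bound in (13) implies $\|(H-\mathrm{diag}\,\Lambda)Z_A\|\le Cn^{1/2}\varphi$. Using (12) and (13), we obtain
$$Z_A^THZ_A=dI+o(n),\qquad Z_A^TH^2Z_A=|\Lambda|^2I+o(n),\qquad \|\mathbf V^THZ_A\|+|Z_A^Tr|\le Cn\varphi ,\tag{14}$$
with errors in operator norm. Consequently $B=(\mathbf V,Z_A)$ satisfies
$$\|B\|\le Cn^{1/2},\qquad B^THB\ge cnI.\tag{15}$$
After adjusting the constants, (15) also holds when one column of $B$ is deleted or one row is set to zero, since each row has norm $O(f^{1/2})=o(n^{1/2})$.

**Step 3: the joint fit.** We leave out columns and rows in turn, a device used by El Karoui et al. (2013). Let $[v]$ denote $v$ with its entries truncated to $[-c_0,c_0]$, and define
$$\xi(v)=r(\hat\eta+v)-r+Hv,\qquad \tilde r(v)=r-Hv+\xi([v]).$$
By (4), the map $v\mapsto\xi([v])$ has Lipschitz constant at most $Cc_0$.

Fix $c_0$ small. For any $B$ satisfying (15), the Lipschitz map $F(\theta)=B^T\tilde r(B\theta)$ obeys
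$$\langle F(\theta)-F(\theta'),\theta-\theta'\rangle\le-cn|\theta-\theta'|^2 .$$
It therefore has a unique zero $\theta(B)$, and for every $\theta'$,
$$|\theta'-\theta(B)|\le C|F(\theta')|/n .\tag{16}$$
For matrices violating (15), put $\theta(B)=0$.

For our $B$, write $\theta=\theta(B)=(\theta_V,b)$ and $v=B\theta$. Since $\mathbf V^Tr=0$, relations (14) and (16) give
$$|\theta|\le C\varphi,\qquad |v|\le Cn^{1/2}\varphi .$$

For each inactive $j$, let $B_{-j}=(\mathbf V,Z_{A\setminus\{j\}})$ and $a_j=\tilde r\{B_{-j}\theta(B_{-j})\}$. Given $\mathcal D$, membership of a column in $A$ depends on that column alone, so $a_j$ is independent of $Z_j$. Hoeffding's inequality gives $|\langle Z_j,a_j\rangle|\le C\gamma|a_j|\le C\gamma n^{1/2}$ for all $j$. For $j\in A$, apply (16) to $\theta(B_{-j})$ padded with a zero. Only the $j$th coordinate of $F$ is nonzero there, so
$$|b|_\infty\le C\gamma n^{-1/2}.\tag{17}$$

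Next let $B^{(i)}$ be $B$ with its $i$th row $B_i$ set to zero, and let $\theta^{(i)}=\theta(B^{(i)})$. By (16), $|\theta^{(i)}|\le C\varphi$. Since $B^T\tilde r(v)=0$,
$$B^{(i)T}\tilde r(B^{(i)}\theta)=B^{(i)T}\{\tilde r(v-v_i\mathbf 1_i)-\tilde r(v)\}-B_i^T\,\tilde r_i(v).$$
Off coordinate $i$, the vector in braces has entries $O(|v_i|/n)$, by the bound on off-diagonal Hessian entries. Also $|\tilde r_i(v)|\le C(1+|v_i|)$. Applying (16) to $B^{(i)}$ yields
$$|\theta-\theta^{(i)}|\le Cf^{1/2}(1+|v_i|)/n .\tag{18}$$

Let $A_i$ consist of those $j\in A$ whose column lies in $E_1$ whatever its $i$th entry. It contains all the stable columns. Condition on $\mathcal D$, on $A$, and on the entries of $Z_A$ outside row $i$. Then $A_i$ and $\theta^{(i)}$ are fixed, while the entries $Z_{ij}$, $j\in A_i$, are independent with their original law. Hoeffding's inequality and a union bound give
$$\max_i\Big|\sum_{j\in A_i}Z_{ij}\theta_j^{(i)}\Big|\le C\varphi(\log n)^{1/2}.$$

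Now split $v_i$ into the contributions of $\mathbf V$, of $A\setminus A_i$, and of $A_i$. Using (17) for the second and (18) for the third,
$$|v_i|\le C\varphi(\log n)^{1/2}+CU\gamma n^{-1/2}+C(f/n)(1+|v_i|).$$
Here $U\gamma n^{-1/2}=O_P(f\gamma^3n^{-1}\log n)$, so (3) gives $|v|_\infty=o_P(1)$.

The truncation is therefore inactive, and $\hat\eta+v$ solves the score equations. By concavity and (15), it is the unique fit on $\hat{\mathcal M}$. Its residual vector is $\hat r=r-Hv+\xi$, where $\xi=\xi(v)$.

**Step 4: the residual sum of squares.** All orders in this step are in probability. By (4), $|\xi|=o(n^{1/2}\varphi)$, and for $|a|_\infty\le C$,
$$\langle a,\xi\rangle=\tfrac12\ell'''(\hat\eta)[a,v,v]+o(n\varphi^2)=O(n\varphi^2).\tag{19}$$

The score equation for $\mathbf V$ reads
$$\mathbf V^TH\mathbf V\theta_V=-\mathbf V^THZ_Ab+\mathbf V^T\xi ,\tag{20}$$
so $|\theta_V|=O(\varphi^2)$. The score equation for $Z_A$, with (14), gives $b=Z_A^Tr/d+o(\varphi)$. By (12) and (6),
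$$b=\rho\gamma d^{-1/2}\epsilon+o(\varphi)$$
in Euclidean norm, where $\epsilon=(\epsilon_j)_{j\in A}$.

Put $t_n=\rho f\gamma^2/d$. Using (12) once more, for each bounded $\mathcal D$-measurable $a$,
$$|b|^2=\rho t_n+o(\varphi^2),\qquad \langle a,Z_Ab\rangle=t_n\langle a,r^\circ\rangle+o(n\varphi^2).\tag{21}$$

For such $a$ we can now improve (19). With $\mathrm{cov}_e$ denoting covariance under $P_e$,
$$\ell'''(\hat\eta)[a,v,v]=-\langle Ha,v^2\rangle+2\sum_e\langle P_e,v\rangle\,\mathrm{cov}_e(a,v).$$
By (13), $\langle P_e,v\rangle=O(\varphi^2)$ uniformly in $e$. Also $\mathrm{cov}_e(a,v)=O(\varphi)$, so the sum is $O(n\varphi^3)$. Applying (13) to $Ha$, and using $H\mathbf 1=0$,
$$\langle Ha,v^2\rangle=|b|^2\langle Ha,\mathbf 1\rangle+o(n\varphi^2)=o(n\varphi^2).$$
Thus $\langle a,\xi\rangle=o(n\varphi^2)$.

Equations (20) and (21) now give
$$\theta_V=-t_n(\mathbf V^TH\mathbf V)^{-1}\mathbf V^THr^\circ+o(\varphi^2).$$
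Together with (6), (14) and (21), this yields
$$\langle Hr,v\rangle=nt_n\tilde{\mathcal H}(M,M^\circ)+o(n\varphi^2),\qquad |Hv|^2=nt_n\rho E(w^2X^2)+o(n\varphi^2).$$
Therefore
$$|\hat r|^2-|r|^2=-2\langle Hr,v\rangle+2\langle r,\xi\rangle+|Hv-\xi|^2=\{\pi\Gamma/2+o(1)\}f\gamma^2 .\tag{22}$$
Dividing by $d$, and using (5) and $\gamma^2\sim2\log p$, completes the proof. $\square$

### A.4 Proof of Theorem 2

We compute the measure of the second selection region, and then show that its overlap with the first is negligible.

Condition on $\mathcal D$, $A$ and $Z_A$. The remaining inactive columns are independent with law $\nu(\cdot\mid E_1^c)$. Let $E_2$ be the set of columns that the second pass would add. Then $N_2$ is binomial with mean
$$\mu_n=(p-s-N_1)\,\frac{\nu(E_2\setminus E_1)}{1-\nu(E_1)}.$$

By Section A.3, the design $B=(\mathbf V,Z_A)$ satisfies the hypotheses of Lemma 2, and $\hat\sigma\to1$. Since $E_2=\{|W^*|\ge\gamma/\hat\sigma\}$, relation (10) and Mills' ratio give
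$$\nu(E_2)=q\exp\{\gamma^2(1-\hat\sigma^{-2})/2+o_P(1)\}.\tag{23}$$
By Theorem 1 and $\gamma^2=o(n^{1/2})$, the exponent is $\Gamma x_n+o_P(1+x_n)$. In particular, $\log\nu(E_2)=-\{1/2+o_P(1)\}\gamma^2$.

Put $\hat u=\hat r/|\hat r|$. Since $|\hat r-r|=o_P(n^{1/2})$, we have $\langle\hat u,u^\circ\rangle\to\rho$. On $E_1\cap E_2\cap G_\emptyset\cap G_B$, relation (8) shows that $|\langle u^\circ\pm\hat u,z\rangle|\ge\{2-o_P(1)\}\gamma$ for one choice of sign. Markov's inequality and (7), with $t=\gamma/(1+|\rho|)$, give
$$\nu(E_1\cap E_2)\le\exp\left[-\frac{\{1-o_P(1)\}\gamma^2}{1+|\rho|}\right].$$
Because $|\rho|<1$, this is $o_P\{\nu(E_2)\}$. The formula for $\mu_n$ follows.

If $\Gamma>0$ or $x_n$ is bounded, then $\mu_n\to\infty$, and Chebyshev's inequality gives $N_2/\mu_n\to1$. This proves the formula for $N_2$ and the sufficiency of $x_n\to0$.

If $\Gamma\neq0$ and $x_n\not\to0$, pass to a subsequence on which $x_n\to x\in(0,\infty]$. There $N_2/f$ converges in probability to $e^{\Gamma x}\in[0,\infty]$, by Markov's inequality in the case where this limit is zero. The limit differs from 1. $\square$

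### A.5 Proof of Theorem 3

We express the terms of (1) through covariances within risk sets, and then expand in $\alpha$.

Let $\mathrm{cov}_u$ denote covariance given $X\ge u$. For bounded $h=h(t,V)$, define
$$\mathcal I(h)=E\int_0^\tau Y(u)\{w-\lambda^\circ(u)\}\,w\int_0^uh\,dt\,du=\int_0^\tau P(X\ge u)\,\mathrm{cov}_u\Big(w,\ w\int_0^uh\,dt\Big)du .$$

Let $N(t)=\delta I(X\le t)$ and $dM(t)=dN(t)-Y(t)w\,dt$. On $\{Y(t)=1\}$,
$$M^\circ=-\Lambda^\circ(t)+\int_t^\tau dM(u)+\int_t^\tau Y(u)\{w-\lambda^\circ(u)\}\,du ,$$
and the martingale term has conditional mean zero. Hence
$$E\Big(M^\circ\int_0^\tau Ywh\,dt\Big)=\mathcal I(h)-\int_0^\tau\Lambda^\circ E(Ywh)\,dt .\tag{24}$$
A failure at $t$ has $M^\circ=1-\Lambda^\circ(t)$, so $E(M^\circ\int h\,dN)=\int(1-\Lambda^\circ)E(Ywh)\,dt$. Subtracting (24),
$$E\Big(M^\circ\int_0^\tau h\,dM\Big)=\int_0^\tau E(Ywh)\,dt-\mathcal I(h).\tag{25}$$
Taking $h=1$ gives $\rho=1-\mathcal I(1)/\pi$.

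Put $\bar w(t)=E(Yw^2)/E(Yw)$ and $\bar V(t)=E(YwV)/E(Yw)$. Since $E\{M\mid Y(t)=1,V\}=-wt$, the quantity $\mathcal H(M,M^\circ)$ is the expectation of $M^\circ$ times
$$\int_0^\tau Yw(M+t\bar w)\,dt=\int_0^\tau tw\,dM(t)-\int_0^\tau Yw\,t(w-\bar w)\,dt .$$
Both $w-\bar w$ and $V-\bar V$ have mean zero under the weight $Yw$. So (24) and (25) give
$$\mathcal H(M,M^\circ)=\tfrac12E(w^2X^2)-2\mathcal I(tw)+\mathcal I(t\bar w),\qquad \mathcal H(V,M^\circ)=\mathcal I(V-\bar V).$$
Directly from the definition,
$$\mathcal H(V,M)=-\int_0^\tau tE\{Yw^2(V-\bar V)\}\,dt .$$
Thus $\Gamma=2\rho\Delta/\pi^2$, where
$$\Delta=-\frac{\mathcal I(1)E(w^2X^2)}{\pi}+4\mathcal I(tw)-2\mathcal I(t\bar w)+2\mathcal H(M,V)\mathcal H(V,V)^{-1}\mathcal H(V,M^\circ).\tag{26}$$

Now let $\tilde C$ be independent of $V$, and put $\Sigma=\mathrm{var}(V)$ and $\varsigma^2=\alpha^T\Sigma\alpha$. Given $X\ge u$, the law of $V$ has density $1+O(|\alpha|)$ with respect to its marginal law, uniformly in $u$. Also
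$$\int_0^\tau u^{k-1}P(X\ge u)\,du=m_k/k+O(|\alpha|).$$
Up to errors $O(|\alpha|^3)$, we therefore have
$$\mathcal I(1)=\varsigma^2m_2/2,\qquad \mathcal I(tw)=\varsigma^2m_3/3,\qquad \mathcal I(t\bar w)=\varsigma^2m_3/6 .$$
Up to errors $O(|\alpha|^2)$,
$$\mathcal H(V,M^\circ)=\tfrac12m_2\Sigma\alpha,\qquad \mathcal H(V,M)=-\tfrac12m_2\Sigma\alpha .$$
Finally, $\mathcal H(V,V)$, $\pi$, $E(w^2X^2)$ and $\rho$ equal $m_1\Sigma$, $m_1$, $m_2$ and 1 up to $O(|\alpha|)$. Substitution in (26) gives
$$\Delta=\varsigma^2(m_3-m_2^2/m_1)+O(|\alpha|^3),$$
which is the stated expansion. At $\alpha=0$ the law of $X$ has a continuous component on $(0,\tau)$, so the Cauchy–Schwarz inequality $m_2^2\le m_1m_3$ is strict.

Every expectation entering (26) at time $t$ has the form $P(\tilde C\ge t)E\{e^{-tw}w^k\psi(V)\}$, with $\psi$ a polynomial. These are entire functions of $\alpha$. Near any real $\alpha$, the denominators stay away from zero uniformly in $t$, and $\mathcal H(V,V)$ is invertible. So $\Gamma$ is real analytic on $\mathbb R^s$. It is not identically zero, and hence its zero set has Lebesgue measure zero. $\square$

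For the second example of Section 4, $w$ takes the values $2$ and $1/2$ with equal probability. At time zero,
$$\mathrm{var}(w)=\tfrac9{16},\quad \mathrm{cov}(w,w^2)=\tfrac{45}{32},\quad \bar w=\tfrac{17}{10},\quad E\{w^2(V-\bar V)\}=\tfrac35,\quad E\{w(V-\bar V)^2\}=\tfrac45 .$$
As $\tau\to0$ we have $\rho\to1$, and the four terms of (26) give
$$\Delta/\tau^3\to-\tfrac{153}{320}+\tfrac{15}{16}-\tfrac{51}{160}-\tfrac9{40}=-\tfrac{27}{320}.$$
Hence $\Gamma<0$ for small $\tau$.

### A.6 Proof of Theorem 4

For (a), the second selection region becomes $\{|W^*|\ge\gamma\}$, which has measure $\{1+o(1)\}q$ by (10). Its overlap with $E_1$ is negligible, as in Section A.4. The number of false positives added is therefore conditionally binomial with mean $\{1+o_P(1)\}f$.

For (b), let $A$ be the nonrandom set. Bound (13) still holds, and a second moment calculation gives $|Z_A^Ta|=O_P\{(nf)^{1/2}\}$ for each bounded $\mathcal D$-measurable $a$. Hence (14) and (15) hold, and (16) gives $|\theta|=O_P\{(f/n)^{1/2}\}$. The row argument of Step 3 applies with $A_i=A$ and shows that $|v|_\infty=o_P(1)$.

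By (4) and (20), $|\theta_V|=O_P(f/n)$. Each of the three terms in the middle expression of (22) is then $O_P(f)$. It follows that
$$\hat\sigma^2=1+O_P(f/n+n^{-1/2})=1+o_P(\gamma^{-2}),$$
and (23) gives $\nu(E_2)=\{1+o_P(1)\}q$. The remaining inactive columns are independent with law $\nu$, so the number added is again conditionally binomial with mean $\{1+o_P(1)\}f$. $\square$
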